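# Learning First-Order Theories from Pairing Queries That Are Mostly Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pairing query asks a teacher to match the objects that play the same role in two positive examples. Selman and Fern showed that perfect answers make definite theories learnable without membership queries, and left the noisy case open. We address it for persistent, adversarial errors. In our model every positive example has one fixed explanation, and the teacher's accuracy on each example is measured against a reference set.

Our main result is that *any* constant precision and recall $\alpha>0$ suffice. For bounded arity, the target is identified exactly with polynomially many equivalence and pairing queries. The degree depends on $\alpha$, but not on the number of clauses or variables. The hypotheses are existential formulas, and for clauses of bounded treewidth a variant runs in polynomial time. Under a cryptographic assumption, polynomial time is impossible when $\alpha$ tends to zero.

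We also consider teachers who may never give an entirely correct answer, but treat each individual object correctly with frequency $1/2+\gamma$. If spurious pairings are bounded, clausal hypotheses suffice at a cost of $2^{\tilde O(1/\gamma^2)}$ times a polynomial. For such hypotheses we prove an unconditional lower bound of $2^{\Omega(1/\gamma^2)}$. All results concern learners that ask only about examples supplied by the teacher.

## 1 Introduction

A person who cannot write down a first-order rule may still see an analogy between two of its instances. Selman and Fern [15] formalized this ability as the pairing query. With it they removed both the membership queries of earlier algorithms and their exponential dependence on the number of variables in a clause.

Their algorithm intersects examples along the teacher's matchings, so one wrong matching can permanently delete a necessary literal. A natural repair is to ask many queries and reconstruct the true matchings first. This fails when errors are frequent and systematic, because the answers can then be consistent with exponentially many explanations of the data. We show that the theory can be learned even so.

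The teacher has one fixed *reason*, a clause and a substitution, for each positive example. The learner compares examples with a *reference set*, such as the teacher's positive training examples. We study two guarantees, each required to hold for every positive example.

**Some answers are entirely correct.** Suppose an example is correctly paired with an $\alpha$ fraction of the reference examples of its clause. Suppose also that these make up an $\alpha$ fraction of all pairings offered for it. The other answers are arbitrary: they may relate examples of different clauses, agree with each other, and outvote the truth. For every constant $\alpha>0$ and bounded arity, polynomially many queries identify the target (Theorem 2). The hypotheses are existential formulas rather than sets of clauses. Assuming local pseudorandom generators of polynomial stretch, no polynomial-time learner handles vanishing $\alpha$ (Theorem 3).

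**Each object is usually treated correctly.** Here every answer may contain errors. If spurious pairings are bounded, accuracy $1/2+\gamma$ suffices at a cost exponential in about $1/\gamma^2$ (Theorem 4). That cost is necessary for clausal hypotheses (Theorem 5). At accuracy exactly $1/2$, learning is as hard as learning DNF without queries (Theorem 6).

Thus a teacher who is wholly right one time in a hundred suffices for polynomial learning, while one who is right about every object half of the time need not. The polynomial in Theorem 2 has large degree, and we do not claim that the algorithm is practical.

## 2 Previous Work

Khardon [12] learned function-free Horn theories from membership and equivalence queries, at a cost exponential in the number of variables per clause. Selman and Fern [15] introduced relevant object queries and pairing queries. They analyzed bounded errors for the former, assuming correct membership queries, and posed noise in the latter as an open problem.

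Yang, Blum and Carbonell [16] studied the propositional analogue, which asks whether two sampled examples satisfy a common term. They showed that even exact answers make distribution-free learning of DNF no easier. An example can share different terms with different partners, which is why we measure correctness against one reason per example. The perfect oracle of [15] is not so restricted, but it is asked about generalizations built by the learner.

Dasgupta and Sabato [10] and DePavia et al. [11] allow a limited amount of faulty feedback in related models. In joint object matching, almost all input maps may be corrupted if the corruption is random [6], and a bounded fraction if it is adversarial [13]. Those works recover the matchings, whereas we do not. Tolerating a majority of bad data is the theme of list-decodable learning [5], but our learner returns one exact hypothesis.

We use several known techniques. Section 4 combines the rewriting of $b$-term DNF as $b$-CNF [14] with the consistency method for bounded treewidth [8]. Lemma 5 adapts the community enumeration of Balcan et al. [4], and Lemma 4 uses a covering argument like theirs. The reductions in Theorems 3 and 6 adapt encodings from [3] and [7], and Theorem 5 uses an approximate fingerprint argument [2].

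## 3 Preliminaries

Let $P$ be a set of predicates of arity at most $a$, where $a\ge1$. An *example* is a finite nonempty set of objects together with a set of ground atoms. A *pattern* is a conjunction of atoms over a nonempty set of variables. It *covers* an example if some assignment of objects to its variables makes all its atoms true. Its *treewidth* is that of the graph joining variables that share an atom.

**Problem Setup.** The target $T$ is a finite set of patterns, which we call its clauses. An example is *positive* if some clause covers it, and *negative* otherwise. This includes two standard settings.

- *Definite theories, as in [15].* Examples are ground definite clauses. Each predicate gets a second copy that marks the head. For d-subsumption, in which substitutions must be one-to-one, we add the predicate $\ne$ and put all inequalities into each target clause.
- *Function-free clausal theories, learned from interpretations.* Each predicate gets a complementary predicate. The negation of any clause, Horn or not, is then a pattern. The positive examples are the interpretations that violate the theory.

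Added predicates are counted in $P$, in $a$ and in the treewidth. Equivalence means agreement on all examples of the intended form.

Each positive example $E$ has a hidden *reason* $(C_E,\theta_E)$, consisting of a target clause and an assignment by which it covers $E$. The learner is given a list $G$ of positive examples, the *reference set*. We write $G_C=\{g\in G:C_g=C\}$. We assume that each $G_C$ is nonempty and that $\theta_g$ is one-to-one for $g\in G$. The latter is automatic under d-subsumption.

**Query Types.**

**Definition 1.** An *equivalence query* (EQ) on a hypothesis returns "done" if the hypothesis is equivalent to $T$. Otherwise it returns an arbitrary example on which they differ, with its label.

**Definition 2.** For $g\in G$ and a positive example $E$, the *pairing query* $\mathrm{PQ}(g,E)$ returns **false** or a partial map from the objects of $g$ to those of $E$. The answer is a *correct pairing* if $C_g=C_E$ and the map is exactly $\theta_E\theta_g^{-1}$.

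Answers are persistent. Two reference examples are compared only once, so $\mathrm{PQ}(g,g')$ and $\mathrm{PQ}(g',g)$ are either both false or inverse to each other. Learners ask only about reference examples and positive counter-examples, and they know the accuracy parameters of the oracle.

| Symbol | Meaning |
|---|---|
| $G$, $G_C$ | reference set, and its part explained by clause $C$ |
| $n$ | largest number of objects in a reference example |
| $\Gamma(E)$ | the $g\in G$ for which $\mathrm{PQ}(g,E)$ is not false |
| $\Gamma^*(E)$ | the $g\in G$ for which $\mathrm{PQ}(g,E)$ is a correct pairing |

Table 1. Notation. The learner observes $\Gamma(E)$ but not $\Gamma^*(E)$.

The target has at most $|G|$ clauses, each with at most $n$ variables, so these two quantities do not appear separately in our bounds.

## 4 Base Algorithm

Both of our learners turn the teacher's answers into a collection of procedures for aligning examples. Most of these procedures may be wrong, and the others may offer several alignments of which only one is right. This section shows that such a collection is enough.

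**Definition 3.** A *guide* of width $b$ over a set $Z$ of variables takes a positive example $E$. It either declines, or accepts and returns $b$ assignments $f_1,\dots,f_b$ from $Z$ to the objects of $E$.

A guide is *sound* if there are clauses $C_1,\dots,C_b\in T$, and maps $\psi_j$ from the variables of $C_j$ to $Z$, with the following property. On every accepted positive example there is a $j$ such that $f_j$ satisfies $\psi_j(C_j)$.

A collection of guides is *complete* if every positive example is accepted by at least one of its sound guides.

**Overview.** For each guide $\Phi$ the algorithm keeps a set $S_\Phi$ of $b$-tuples of atoms over $Z$. With disjoint copies $Z_1,\dots,Z_b$ of $Z$, this set defines the formula

$$F_\Phi=\exists Z_1\cdots\exists Z_b\ \bigwedge_{(\beta_1,\dots,\beta_b)\in S_\Phi}\big(\beta_1(Z_1)\vee\dots\vee\beta_b(Z_b)\big).$$

```
1  for each guide Φ: S_Φ = all b-tuples of atoms over Z
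2  repeat
3  |  H = disjunction of F_Φ over the remaining guides;  E = EQ(H)
4  |  if E = done then return H
5  |  if E is negative then
6  |  |  discard every guide Φ such that F_Φ covers E
7  |  else for each remaining Φ that returns f_1,...,f_b on E do
8  |  |  delete from S_Φ each (β_1,...,β_b) in which
   |  |  β_j is false under f_j for every j
```

Algorithm Learn-Guides.

**Correctness and Complexity.**

**Lemma 1.** *If $\Phi$ is sound, then $F_\Phi$ never covers a negative example.*

*Proof.* Call the tuples in $\psi_1(C_1)\times\dots\times\psi_b(C_b)$ *protected*. By soundness, line 8 never deletes a protected tuple. Take any assignments $f_1,\dots,f_b$ into a negative example. No $C_j$ covers the example, so each $\psi_j(C_j)$ has an atom $\beta_j$ that is false under $f_j$. The assignments violate the protected tuple $(\beta_1,\dots,\beta_b)$. □

**Theorem 1.** *Given a complete collection of $L$ guides of width $b$ over $Z$, Learn-Guides identifies $T$ after at most $L\big((|P||Z|^a)^b+1\big)$ counter-examples.*

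*Proof.* A negative counter-example discards at least one guide, and by Lemma 1 never a sound one. A positive counter-example $E$ is therefore accepted by a remaining guide $\Phi$. Since $F_\Phi$ does not cover $E$, the returned assignments violate some tuple of $S_\Phi$, which is deleted. Each guide starts with at most $(|P||Z|^a)^b$ tuples. □

Apart from running the guides, the only step that may take time superpolynomial in this bound and the example sizes is the coverage test in line 6. Coverage is NP-hard even for a single clause. For targets of bounded treewidth the test can be avoided, although $F_\Phi$ itself may have large treewidth.

**Lemma 2.** *Suppose all target clauses have treewidth at most a known $w$. Each $F_\Phi$ can be replaced by a test, computable in polynomial time for fixed $b$ and $w$, for which Theorem 1 still holds.*

*Proof.* Let $r=b(w+1)$. The test accepts $E$ if there is a nonempty family $\mathcal F$ of partial assignments from $Z_1\cup\dots\cup Z_b$ to $E$, each defined on at most $r$ variables, such that:

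- $\mathcal F$ is closed under restriction;
- a member defined on fewer than $r$ variables extends within $\mathcal F$ to any further variable;
- no member falsifies a disjunction of $F_\Phi$ whose variables all lie in its domain.

This is decided in polynomial time by repeatedly removing partial assignments that violate a condition. If $F_\Phi$ covers $E$, the restrictions of a satisfying assignment form such a family. It remains to prove Lemma 1 for the test.

Let $\Phi$ be sound, let $E$ be negative, and suppose $\mathcal F$ exists. We construct $h_j\in\mathcal F$, defined on at most $j(w+1)$ variables of $Z_1\cup\dots\cup Z_j$, that falsifies an atom of $\psi_i(C_i)$ in copy $Z_i$ for each $i\le j$. Let $h_0$ be empty.

Given $h_{j-1}$, consider the assignments $h$ on at most $w+1$ variables of $Z_j$ with $h_{j-1}\cup h\in\mathcal F$. Root a width-$w$ tree decomposition of $C_j$. Give each bag $X$ such an assignment $h_X$ on $\psi_j(X)$, passing from a parent to a child by restricting to the image of their common variables and then extending. The maps $h_X\circ\psi_j$ agree on shared variables, so they define one assignment for $C_j$. As $E$ is negative, it falsifies an atom, which lies in some bag $X$. Put $h_j=h_{j-1}\cup h_X$.

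Finally, $h_b$ falsifies the disjunction of a protected tuple, a contradiction. □

## 5 Imperfect Pairing Oracles

### 5.1 Oracles that are occasionally correct

**Definition 4.** A pairing oracle is *$\alpha$-correct*, for $0<\alpha\le1$, if every positive example $E$ satisfies

$$|\Gamma^*(E)|\ \ge\ \alpha\max\big(|G_{C_E}|,\ |\Gamma(E)|\big).$$

The two terms bound recall and precision. Nothing else is assumed about the errors.

A reference set can be obtained by sampling. Consider d-subsumption, with objects drawn from $n$ fixed names and answers obeying the inverse convention above. Suppose a distribution on positive examples gives each clause mass at least $\mu$, and Definition 4 holds with probabilities in place of counts. Let $p_E\ge\alpha\mu$ be the probability of a correct pairing with $E$. In a sample of size $M$, Chernoff bounds give

$$|\Gamma^*(E)|\ge Mp_E/2\quad\text{and}\quad|G_{C_E}|,\,|\Gamma(E)|\le2Mp_E/\alpha,$$

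except with probability $3e^{-\Omega(M\alpha\mu)}$. There are at most $2^{n+|P|n^a}$ examples. Hence the oracle is $\alpha/4$-correct with probability $1-\delta$ for a sample of size $O\big((|P|n^a+\log(1/\delta))/(\alpha\mu)\big)$.

*Example 1.* Let each example have one object, and let two one-variable clauses each explain half of $G$. The oracle that pairs everything with everything is $1/2$-correct. Its answers are the same for every balanced division of $G$. They therefore determine neither the reasons nor a short list of candidates for them.

Theorem 1 is polynomial only for constant width, while the number of clauses is unbounded. We first sort the examples into polynomially many observable classes, each involving only a constant number of clauses.

**Localizing Examples.** Given $E$, start with $Y=\emptyset$. While some $c\in G$ satisfies

$$\big|(\Gamma(E)\cap\Gamma(c))\setminus Y\big|\ \ge\ \frac{\alpha^3}{2}\max\big(|\Gamma(E)|,|\Gamma(c)|\big),\tag{1}$$

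select the first such $c$ and replace $Y$ by $Y\cup\Gamma(c)$. The sequence of selected examples is the *signature* of $E$.

**Lemma 3.** *For an $\alpha$-correct oracle, every signature has length at most $2/\alpha^3$. The positive examples having a given signature use at most $4/\alpha^4$ different clauses in their reasons.*

*Proof.* The set $\Gamma(E)$ is nonempty, and each step covers at least a new $\alpha^3/2$ fraction of it. This bounds the length. By (1), $|\Gamma(c)|$ is at most $2/\alpha^3$ times the number of newly covered elements of $\Gamma(E)$. The final set therefore satisfies

$$|Y|\le 2|\Gamma(E)|/\alpha^3.\tag{2}$$

Let $C=C_E$ and $U=\Gamma^*(E)\setminus Y\subseteq G_C$. Each $g\in U$ has at least $\alpha|G_C|$ members of $G_C$ in $\Gamma(g)$. Also $c\in\Gamma(g)$ if and only if $g\in\Gamma(c)$. By averaging, some $c\in G_C$ has $|U\cap\Gamma(c)|\ge\alpha|U|$.

Both $\Gamma^*(E)$ and $\Gamma^*(c)$ lie in $G_C$, so Definition 4 bounds $|\Gamma(E)|$ and $|\Gamma(c)|$ by $|G_C|/\alpha$. At termination $c$ fails (1). Hence $\alpha|U|<\alpha^2|G_C|/2$, which gives $|U|<|\Gamma^*(E)|/2$. With (2),

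$$|Y\cap G_C|\ \ge\ \tfrac12|\Gamma^*(E)|\ \ge\ \tfrac\alpha2|\Gamma(E)|\ \ge\ \tfrac{\alpha^4}{4}|Y|.$$

In particular $Y$ is nonempty. It is determined by the signature, and the sets $G_C$ are disjoint. At most $4/\alpha^4$ clauses can therefore satisfy this inequality. □

**Listing Alignments.** Let $s=\lceil\alpha^{-1}\ln(2/\alpha)\rceil$ and $h=\lfloor2s/\alpha\rfloor$. For $p\in G$, call a partial map from $p$ to $E$ *frequent* if it equals $\mathrm{PQ}(g,E)\circ\mathrm{PQ}(p,g)$ for at least $\alpha|\Gamma(E)|/(2s)$ examples $g\in\Gamma(E)$. Each $g$ contributes at most one map, so at most $h$ maps from $p$ to $E$ are frequent.

**Lemma 4.** *For an $\alpha$-correct oracle, each clause $C$ has pivots $p_1,\dots,p_s\in G_C$ with the following property. For every positive $E$ with $C_E=C$, there is a $j$ such that $\theta_E\theta_{p_j}^{-1}$ is a frequent map from $p_j$ to $E$.*

*Proof.* Draw the pivots independently and uniformly from $G_C$. Call $g\in G_C$ *missed* if no pivot lies in $\Gamma^*(g)$. This has probability at most $(1-\alpha)^s\le\alpha/2$. Fix pivots that miss at most $\alpha|G_C|/2$ examples.

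For any $E$ with $C_E=C$, at least half of $\Gamma^*(E)$ is not missed. So one pivot $p_j$ lies in $\Gamma^*(g)$ for at least $|\Gamma^*(E)|/(2s)\ge\alpha|\Gamma(E)|/(2s)$ examples $g\in\Gamma^*(E)$. For each of them the composite map is $\theta_E\theta_g^{-1}\theta_g\theta_{p_j}^{-1}=\theta_E\theta_{p_j}^{-1}$. □

Passing through the intermediate example $g$ makes the lemma hold for every $E$. This matters because a single exception could delete a protected tuple. We can now prove the main result.

**Theorem 2.** *Given an $\alpha$-correct oracle, a deterministic learner identifies $T$ using only EQs and PQs. The number of queries and the size of its hypotheses, which are existential formulas, are at most*

$$\big(2|G||P|n^a\big)^{O(\alpha^{-7}\log^2(2/\alpha))}.$$

*For fixed $\alpha$ and $a$, it runs in polynomial time apart from coverage tests on negative counter-examples. If the target clauses also have bounded treewidth, the variant of Lemma 2 runs in polynomial time and its hypotheses can be evaluated in polynomial time.*

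*Proof.* Let $u=s\lfloor4/\alpha^4\rfloor$ and $b=uh$, so that $b=O(\alpha^{-7}\log^2(2/\alpha))$. Take $|Z|=n$, and identify the objects of each reference example with a subset of $Z$.

Create a guide for every sequence $\tau$ over $G$ of length at most $2/\alpha^3$ and every tuple $(p_1,\dots,p_u)\in G^u$. The guide declines unless $E$ has signature $\tau$. Otherwise it returns $h$ assignments for each $p_i$. These are the frequent maps from $p_i$ to $E$, extended arbitrarily to $Z$ and padded with arbitrary assignments.

We show that the collection is complete. Fix a signature $\tau$. By Lemma 3, some tuple $(p_1,\dots,p_u)$ contains the pivots of all clauses that occur with $\tau$. For the guide given by $\tau$ and this tuple, associate the clause $C_{p_i}$ and the map $\psi=\theta_{p_i}$ with each of the $h$ positions belonging to $p_i$. If the guide accepts $E$, then Lemma 4 gives an $i$ with $C_{p_i}=C_E$ and an assignment $f$ in one of those positions with $f\circ\theta_{p_i}=\theta_E$. The guide is therefore sound, and it accepts all examples with signature $\tau$.

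There are at most $(|G|+1)^{2/\alpha^3+u}$ guides, so Theorem 1 gives the bound on EQs. Running the guides requires at most $|G|^2$ initial PQs and $|G|$ further PQs per positive counter-example. Signatures and frequent maps are computable in polynomial time. Lemma 2 gives the last claim. □

The propositional case is worth stating separately, in view of the negative result of [16].

**Corollary 1.** *Assign each positive example of a DNF formula to one term that it satisfies, and let $G$ contain an example for each assigned term. Suppose a teacher says which members of $G$ are assigned the same term as a given positive example. Suppose the answers are symmetric on $G$ and have precision and recall at least $\alpha$ on every positive example. For each fixed $\alpha>0$, DNF is exactly learnable in polynomial time from these answers and EQs, with hypotheses that are disjunctions of CNF formulas.*

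*Proof.* Use one dummy object, one variable per term, and a nullary predicate for each literal. Each $F_\Phi$ is then a propositional CNF, so coverage tests take polynomial time. □

### 5.2 Vanishing accuracy

Call a learner *efficient* if it runs in polynomial time and its hypotheses, of any form, can be evaluated in polynomial time. Daniely and Vardi [9] proved that for every $t(\nu)\to\infty$, DNF with $t(\nu)$ terms over $\nu$ variables is not efficiently PAC learnable, even improperly. They assume local pseudorandom generators of polynomial stretch. Precisely, for every constant $c>1$ there is a predicate of constant arity for which Goldreich's generator with $\nu^c$ outputs, on a random hypergraph, admits no polynomial-time distinguishing advantage above $1/3$.

**Theorem 3.** *Let $t=t(\nu)\le\nu$. Suppose single one-variable clauses with $2\nu t$ available unary body predicates are efficiently learnable from EQs and $(1/t)$-correct oracles. Then $t$-term DNF over $\nu$ variables is efficiently PAC learnable. Under the assumption above, this is impossible whenever $t\to\infty$.*

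*Proof.* Use a predicate $B_{j,\ell}$ for each $j\le t$ and each literal $\ell$, and a fixed nullary head. Given terms $T_1,\dots,T_t$, the target body consists of the atoms $B_{j,\ell}(x)$ with $\ell\in T_j$.

Encode $z\in\{0,1\}^\nu$ by an example $E_z$ with objects $1,\dots,t$. Object $j$ satisfies all $B_{j',\ell}$ with $j'\ne j$, and it satisfies $B_{j,\ell}$ exactly when $\ell$ is true in $z$. So it satisfies the body exactly when $z$ satisfies $T_j$.

Let $G=\{g_1,\dots,g_t\}$, where each $g_j$ has a single object satisfying all body predicates. Reference examples are paired correctly with each other. The answer $\mathrm{PQ}(g_j,E_z)$ sends the object of $g_j$ to $j$. For positive $E_z$, one of these $t$ answers is correct. On all other positive examples, let the oracle be perfect. It is then $(1/t)$-correct.

Simulate each EQ by testing the hypothesis on fresh random labeled examples $E_z$, as in [1], and output it if no error is found. Only reference examples and examples $E_z$ are ever shown. All PQs can therefore be answered without knowing the target, and the simulation is an efficient PAC learner. □

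One-variable clauses have treewidth zero, so the obstacle here is not the cost of testing coverage.

### 5.3 Errors in individual objects

When clauses are large, a teacher may never produce an entirely correct pairing. Say that $\mathrm{PQ}(g,E)$ *treats a variable $x$ of $C_g$ correctly* if it maps $\theta_g(x)$ to $\theta_E(x)$ when $C_E=C_g$, and leaves $\theta_g(x)$ unmatched otherwise. The answer false leaves every object unmatched.

**Definition 5.** An oracle is *$(\gamma,\Lambda)$-majority-correct*, for $0\le\gamma\le1/2$ and $\Lambda\ge1$, if the following hold for every clause $C$.

1. For each variable $x$ of $C$ and each positive $E$, at least $(1/2+\gamma)|G_C|$ of the answers $\mathrm{PQ}(g,E)$ with $g\in G_C$ treat $x$ correctly.
2. Each $g\in G_C$ has $|\Gamma(g)|\le\Lambda|G_C|$.

The second condition bounds spurious pairings. For a single clause it always holds with $\Lambda=1$.

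Form an undirected graph, with loops allowed, whose vertices are the pairs $(g,o)$ with $g\in G$ and $o$ an object of $g$. Join two vertices when the oracle matches them. Call a nonempty vertex set $R$ a *community* if:

- each member has at least $(1/2+\gamma)|R|$ neighbors in $R$, and degree at most $\Lambda|R|$;
- each non-member has at most $(1/2-\gamma)|R|$ neighbors in $R$.

By Definition 5, the set $R_x=\{(g,\theta_g(x)):g\in G_C\}$ is a community for each variable $x$ of each clause $C$. The next lemma is a version of the enumeration result in [4].

**Lemma 5.** *For $\gamma>0$, a graph on $v$ vertices has at most $L=v^2\,2^{O(\gamma^{-2}\log^2(2\Lambda/\gamma))}$ communities. They can all be listed with probability $1-\delta$ in time $\mathrm{poly}(L)\log(2/\delta)$.*

*Proof.* Let $t=\lceil\gamma^{-2}\ln(2\Lambda/\gamma)\rceil$ and consider the following trial.

1. Choose a number $\rho\in\{1,\dots,v\}$ and a vertex $p$ uniformly.
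2. Let $W$ contain the vertices that share with $p$ at least $2\gamma\rho$ neighbors of degree at most $\Lambda\rho$. Stop if $W$ is empty.
3. Sample $t$ vertices of $W$ independently and uniformly. Let $R'$ contain the vertices of $W$ adjacent to more than half of the sample.
4. Output the vertices with more than $\rho/2$ neighbors in $R'$.

Fix a community $R$. With probability at least $v^{-2}$ we have $\rho=|R|$ and $p\in R$. Any two members of $R$ share at least $2\gamma\rho$ neighbors in $R$, so then $R\subseteq W$. Counting walks of length two from $p$ gives $|W|\le\Lambda^2\rho/(2\gamma)$.

With probability at least $(2\gamma/\Lambda^2)^t$ the sample lies in $R$, and conditioned on this it is uniform in $R$. By Hoeffding's inequality, the expected size of $R'\triangle R$ is then at most $|W|e^{-2\gamma^2t}\le\gamma\rho/8$. With probability at least $1/2$ it is below $\gamma\rho$, in which case the output is exactly $R$.

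Each community is thus output with probability at least $\pi=(2\gamma/\Lambda^2)^t/(2v^2)$, so there are at most $1/\pi$ of them. Run $\lceil\pi^{-1}\ln(1/(\pi\delta))\rceil$ trials and keep the outputs that are communities. □

Choosing the right community for every variable would take time exponential in the clause size. We avoid the choice by giving every community its own variable.

**Theorem 4.** *Given a $(\gamma,\Lambda)$-majority-correct oracle with $\gamma>0$, a randomized learner identifies $T$ from EQs and PQs with probability $1-\delta$. The number of queries and the total size of its hypotheses are at most*

$$(|G||P|n)^{O(a)}\;2^{O(a\gamma^{-2}\log^2(2\Lambda/\gamma))}.$$

*For definite targets, the hypotheses are definite theories with inequality literals, under ordinary subsumption. Apart from coverage tests, the running time is polynomial in this bound, $\log(2/\delta)$ and the example sizes.*

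*Proof.* List the communities, and let $Z$ contain a variable $z_R$ for each community $R$. Say that $R$ *elects* the object $o$ of $E$ if more than half of its members are matched to $o$.

Create one guide of width one for each $R$. It declines if $R$ elects no object. Otherwise it assigns to every $z_{R'}$ the object elected by $R'$, or an arbitrary object if there is none.

Let $x$ be a variable of $C$. By Definition 5, $R_x$ elects $\theta_E(x)$ if $C_E=C$ and elects nothing otherwise. The guide of $R_x$ therefore accepts exactly the examples with $C_E=C$. It is sound, with $\psi(y)=z_{R_y}$ for the variables $y$ of $C$. The collection is complete, and Theorem 1 with Lemma 5 gives the bounds. If the listing fails, the learner stops on reaching them.

Since $b=1$, each $F_\Phi$ is a pattern. In the definite setting, a guide that has lost all head atoms is unsound and can be discarded. A pattern with two different head predicates covers nothing and is omitted from the current hypothesis. Otherwise, unifying its head atoms gives an equivalent definite clause, because each example has exactly one head. □

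As before, Lemma 2 removes the coverage tests for targets of bounded treewidth.

### 5.4 Lower bounds for errors in individual objects

The exponent in Theorem 4 is optimal up to logarithmic factors. To show this we need one table of answers that has advantage $\Omega(1/\sqrt d)$ for $2^{\Omega(d)}$ targets at once.

**Lemma 6.** *There is a constant $\kappa>0$ such that for all large odd $d$ there are an integer $q$ with $d\le q\le d/\kappa$, a symmetric matrix $A\in\{-1,0,1\}^{q\times q}$, and a set $\Sigma\subseteq\{\pm1\}^q$ with these properties:*

1. *$|\Sigma|\ge2^{3d/4}$, and members of $\Sigma$ are determined by their first $d$ coordinates;*
2. *$\sigma_c(A\sigma)_c\ge\kappa\sqrt d$ for all $\sigma\in\Sigma$ and all $c\le q$.*

*Proof.* Let $K$ be a large integer constant. Let $M$ be a uniformly random $d\times Kd$ sign matrix, and put

$$A_0=\begin{pmatrix}0&M\\M^{\top}&0\end{pmatrix}.$$

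Extend each $\xi\in\{\pm1\}^d$ to $\sigma=(\xi,\operatorname{sign}(M^\top\xi))$. Call a coordinate $c$ *bad* for $\xi$ if $\sigma_c(A_0\sigma)_c<\sqrt d/K^2$. Write $X$ for a sum of $d$ independent uniform signs.

For $c>d$, the quantity $\sigma_c(A_0\sigma)_c$ is distributed as $|X|$. Each value of $X$ has probability at most $1/\sqrt d$, and the values are two apart. So $c$ is bad with probability at most $K^{-2}+d^{-1/2}\le2/K^2$.

For $c\le d$, the quantity is a sum of $Kd$ independent signs, one for each column of $M$. By symmetry each has mean $\eta=\mathbb E|X|/d$. Since $\mathbb EX^2=d$ and $\mathbb EX^4\le3d^2$, Hölder's inequality gives $\eta\ge1/\sqrt{3d}$. A bad coordinate has sum below $Kd\eta/2$. By Chebyshev's inequality this has probability at most $4/(Kd\eta^2)\le12/K$.

The expected number of bad coordinates is thus at most $14d/K$. Fix $M$ such that at least half of the vectors $\xi$ have at most $28d/K$ bad coordinates. For these vectors, the number of possibilities for the bad set and the values of $\sigma$ on it is at most

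$$\big(2eK(K+1)/28\big)^{28d/K}\le2^{d/5}$$

when $K$ is large. Hence at least $2^{3d/4}$ vectors share one bad set $J$ and the same values on it. Their extensions form $\Sigma$.

Finally, append $2(K+1)d$ new coordinates on which every member of $\Sigma$ equals $1$. Extend $A_0$ symmetrically to $A$. The entry between two new coordinates is $1$. The entry between a new coordinate and an old coordinate $c$ is the common value $\sigma_c$ if $c\in J$, and $0$ otherwise.

The sums at old coordinates outside $J$ are unchanged. At coordinates in $J$ and at new coordinates, $\sigma_c(A\sigma)_c\ge(K+1)d$. Take $q=3(K+1)d$ and $\kappa=K^{-2}$. □

**Theorem 5.** *There is a constant $c_0>0$ such that the following holds for all small $\gamma>0$. Take any learner, possibly randomized and computationally unbounded, whose hypotheses are definite theories with inequalities allowed. There are a target, an EQ oracle and a $(\gamma,1)$-majority-correct oracle for which, with probability at least $3/4$, it produces no correct hypothesis within total hypothesis size $2^{c_0/\gamma^2}$.*

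*The target is one clause under d-subsumption with unary body predicates, and $|G|,|P|,n=O(\gamma^{-2})$. The bound holds even if the learner is told the relevant objects of each positive example it receives.*

*Proof.* Let $d$ be the largest odd integer with $\kappa^2/(2\sqrt d)\ge\gamma$, and apply Lemma 6.

*Targets and examples.* For $\sigma\in\Sigma$, the clause $C_\sigma$ has a fixed nullary head and the body atoms

$$I_i(x_i),\quad I_i(y_i),\quad B_{c,\sigma_c}(x_i)\qquad(i\le d,\ c\le q).$$

For $\mathbf c\in[q]^d$, the example $E_{\mathbf c}$ has objects $o_i^{e}$ for $i\le d$ and $e=\pm1$. The object $o_i^e$ satisfies $I_i$, $B_{c_i,e}$, and both $B_{c,+}$ and $B_{c,-}$ for every $c\ne c_i$.

Each $C_\sigma$ covers $E_{\mathbf c}$ in exactly one way, sending $x_i$ to $o_i^{\sigma_{c_i}}$ and $y_i$ to the other object with index $i$. All objects are relevant, so relevance reveals nothing.

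*The pairing oracle.* For each $c\le q$, the set $G$ contains two copies of $E_{(c,\dots,c)}$, with tags $+1$ and $-1$. A nullary atom marks the second copy. All other examples $E_{\mathbf c}$ have tag $+1$.

Between examples with vectors $\mathbf c$ and $\mathbf c'$, the oracle maps $o_i^e$ to $o_i^{e\lambda_i}$. Here $\lambda_i=A_{c_ic'_i}$ if that entry is nonzero, and otherwise $\lambda_i$ is the product of the tags. These answers do not depend on $\sigma$. They treat $x_i$ and $y_i$ correctly exactly when $\sigma_{c_i}\sigma_{c'_i}\lambda_i=1$.

Average this product over the first example in $G$. The tags cancel, leaving

$$\sigma_{c'_i}(A\sigma)_{c'_i}/q\ \ge\ \kappa^2/\sqrt d\ \ge\ 2\gamma.$$

Let the oracle be perfect on all other positive examples. It is then $(\gamma,1)$-majority-correct for every $\sigma\in\Sigma$.

*The equivalence oracle.* Ignore hypothesis clauses that contain an inequality $z\ne z$. Call a variable $z$ of a hypothesis clause *$i$-heavy* if the body contains $I_i(z)$ and contains both $B_{c,+}(z)$ and $B_{c,-}(z)$ for at least $d/2$ values $c\le d$. For a hypothesis with fewer than $2^d$ clauses, define a default reply as follows.

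- Suppose every clause has an $i$-heavy variable for every $i$. Such a variable rules out at least half of the values of $c_i$ in $[d]$. Each clause therefore covers at most a $2^{-d}$ fraction of the examples $E_{\mathbf c}$ with $\mathbf c\in[d]^d$. Return an uncovered one. It is a positive counter-example for every $\sigma$.
- Otherwise some clause has no $i$-heavy variable for some $i$. Turn its variables into distinct objects and return the result as a negative counter-example. This reply is invalid only if some variable $z$ with $I_i(z)$ carries $B_{c,\sigma_c}(z)$ for all $c\le d$. Each variable does so for at most $2^{d/2}$ members of $\Sigma$.

The oracle gives the default reply whenever it is valid, and any valid reply otherwise.

Fix the learner's random choices and follow the default replies while the total hypothesis size is at most $2^{d/4}/4$. Size counts both clauses and variables, and the final output counts as a query. This run is independent of $\sigma$. Some reply in it is invalid for at most $2^{d/2}\cdot2^{d/4}/4\le|\Sigma|/4$ targets. For all other targets, every hypothesis in the run is wrong. Averaging over the random choices gives the required target, and $d=\Theta(\gamma^{-2})$. □

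At accuracy exactly one half, the difficulty does not depend on the form of the hypotheses.

**Theorem 6.** *If single clauses of arity three and treewidth two are efficiently learnable from EQs and $(0,1)$-majority-correct oracles, then DNF is efficiently PAC learnable.*

*Proof.* Take a polynomial-size formula $U(y,z)$ with arbitrary binary gates such that every DNF of the given size equals $U(y,\cdot)$ for some $y$. The clause $C_y$ has a nullary head and one variable $x_v$ for each node $v$ of $U$. The example $E_z$ has objects $(v,0)$ and $(v,1)$. Their atoms are as follows.

| Node $v$ | Atom of $C_y$ | Facts of $E_z$ |
|---|---|---|
| gate with inputs $v',v''$ | $D_v(x_v,x_{v'},x_{v''})$ | the truth table of the gate |
| leaf reading $z_j$ | $I_v(x_v)$ | $I_v((v,z_j))$ |
| leaf reading $y_j$ | $B_{v,y_j}(x_v)$ | $B_{v,e}((v,e))$ for $e=0,1$ |
| root, in addition | $O(x_v)$ | $O((v,1))$ |

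The clause has treewidth two and covers $E_z$ exactly when $U(y,z)=1$.

Let $g_0$ and $g_1$ be distinguishable copies of $E_{0\cdots0}$ in which $O$ holds on both root objects. They are positive for every $y$, with the same one-to-one reason. Put $G=\{g_0,g_1\}$. Give $g_1$ the tag $1$, and give $g_0$ and all $E_z$ the tag $0$.

Between examples with tags $e$ and $e'$, the oracle maps $(v,i)$ to $(v,i\oplus e\oplus e')$. For each variable, exactly one of the two reference examples gives a correct treatment. Let the oracle be perfect on all other positive examples. It is $(0,1)$-majority-correct, and its answers on the tagged examples do not depend on $y$. The simulation in the proof of Theorem 3 now applies. □

## 6 Summary and Future Work

We studied adversarial errors in pairing queries for teachers who have one reason per example. If some answers for every example are entirely correct, any constant precision and recall allow exact learning with polynomially many queries at bounded arity. If correctness is guaranteed only object by object, and spurious pairings are bounded, any fixed accuracy above one half suffices. The dependence on the advantage is optimal for clausal hypotheses up to logarithmic factors in the exponent. Under the assumption of [9], efficient learning fails both at vanishing accuracy in the first model and at accuracy one half in the second.

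Several questions remain. We have not optimized the exponent in Theorem 2, and we do not know whether that theorem holds with clausal hypotheses. Theorem 4 is only quasi-polynomial in $\Lambda$, which matters when a teacher often relates examples of many different clauses. Finally, the two models reward different behavior from a teacher, and experiments could show which is closer to the errors that people make.
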